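\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Privacy for Free at Any Model Size: Minimax Limits of Wireless Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Receiver noise can make wireless federated learning (FL) differentially private. When devices transmit gradients, however, the cost in bandwidth, energy and privacy grows with the number of model parameters. This paper shows that the growth is not fundamental, and determines the best possible performance for large models. We give a protocol in which each device sends at most two unquantized symbols per round, adds no noise, and does not invert its channel. Its guarantee holds for every loss with bounded sample gradients. It depends on the number of bits in one data record, but not on the dimension, smoothness or convexity of the model. For sufficiently large models, we prove a converse that covers all coded, interactive and cryptographic protocols. The two bounds agree up to constants in energy and privacy, and up to one logarithm in bandwidth. They identify the energy below which privacy is free relative to the best non-private protocol. We also show that orthogonal access among $K$ devices raises the error floor due to privacy by a factor of $\sqrt K$, up to a logarithm, whatever code is used. The results are information-theoretic: in general, the server's computation is exponential in the record length.
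\end{abstract}

\section{Introduction}
In wireless federated learning (FL), $K$ devices with $N$ records in total train a model by signalling to a server over a shared noisy channel. Liu and Simeone \cite{LS} showed that the receiver noise can provide $(\epsilon,\delta)$-differential privacy (DP). They optimized the power of uncoded gradient transmission, and found a signal-to-noise ratio below which the DP constraint does not slow this scheme down. Suppose that the loss has $d$ parameters and sample gradients bounded by $\gamma$, is $L$-smooth, and satisfies the Polyak--{\L}ojasiewicz (PL) inequality with constant $\mu$. With unlimited power and iterations, their bound on the optimality gap is of order
\begin{equation}\label{eq:LS}
\frac{L}{\mu}\cdot\frac{\gamma^2 d\ln(1/\delta)}{\mu N^2\epsilon^2},
\end{equation}
and every iteration occupies $d$ channel uses. Their study is accordingly aimed at small models, and it leaves open both larger models and the comparison with coded transmission.

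This paper addresses the two questions together. We ask how accurately a large model can be trained by \emph{any} private protocol, and when privacy is free relative to \emph{any} non-private one. The answer does not involve $d$ or $L$. Let each record consist of $B$ bits, let $n$ channel uses be available, and let each device have total energy $\cE$ in units of the noise variance. For large models, the minimax value of $\E\|\nabla F\|^2/\gamma^2$, where $F$ is the global loss, is of order
\begin{equation}\label{eq:main}
\underbrace{\frac Bn}_{\tau_1}
+\underbrace{\frac1K\min\Big\{\sqrt{\frac B\cE},\frac B\cE\Big\}}_{\tau_2}
+\underbrace{\frac{\sqrt{B\ln(1/\delta)}}{N\epsilon}}_{\tau_3},
\end{equation}
capped at one and up to a logarithmic factor in $\tau_1$.

\subsection{Wireless Federated Learning}
Over-the-air aggregation lets all devices send their updates at once \cite{AG,SC}. The associated noise has been used for privacy in \cite{LS,STL,Koda}, and with a multi-antenna server in \cite{Liang}. To fit a large model into few channel uses, reference \cite{AG} sparsifies and projects the gradients. Reference \cite{ZO} transmits private scalar projections, which drive zeroth-order steps in the parameter space. Our devices also send projections, but the server uses them to learn a distribution on \emph{records}.

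Converses that allow arbitrary coding are known for non-private estimation \cite{LBO} and convex optimization \cite{JMT}. They are expressed in terms of the dimension, and they allow the information in one sample to grow with it. They do not cover a model that grows while the data format stays fixed.

\subsection{Differential Privacy for Large Models}
With a trusted curator, the general guarantees for PL losses \cite{Menart} and for stationary points \cite{Arora,LUW} grow polynomially with $d$. On a finite data domain, private multiplicative weights \cite{HR} answers many adaptive queries. Its vector-valued extension by Ghazi \emph{et al.} \cite{GhaziPMW} gives dimension-free bounds for convex learning, and is the closest antecedent of our protocol. A lower bound of the form $\tau_3$ follows from the block construction in \cite{GhaziSparse}. Up to logarithms, the term $\tau_3$ is therefore what these works lead one to expect of a curator. Their mechanisms rely on that curator to test exact answers against hidden thresholds, and they have no bandwidth or energy constraint.

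Our analysis also borrows the potential argument for exponentiated-gradient regression \cite{KW} and the moment method for privacy accounting \cite{Abadi}. The idea of transmitting only the difference from a prediction comes from feedback coding \cite{SK} and from compressed distributed optimization \cite{DIANA}.

\subsection{Contributions and Organization}
\noindent$\bullet$ \textbf{A protocol whose uplink cost is independent of the model:} Theorem~\ref{thm:ach} attains \eqref{eq:main}, with no extra logarithmic factor, for all losses with bounded gradients. Receiver noise is the only source of privacy. The protocol combines non-orthogonal multiple access (NOMA) with orthogonal multiple access (OMA). The orthogonal symbols teach the server to predict each device, so that only prediction errors are superposed. This yields the branch $B/\cE$ of $\tau_2$, and it makes channel inversion unnecessary.

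\noindent$\bullet$ \textbf{A converse for all protocols:} Theorem~\ref{thm:conv} matches \eqref{eq:main}, up to the logarithm in $\tau_1$, even when the devices share secret keys and only the final model must be private. The hard losses are quadratic, so non-convexity and ill-conditioning do not increase the minimax error of large models.

\noindent$\bullet$ \textbf{The threshold for free privacy:} Corollary~\ref{cor:free} finds the energy at which privacy starts to cost accuracy. It has the order of the threshold in \cite{LS} for small local data sets, and is lower for large ones.

\noindent$\bullet$ \textbf{The price of orthogonal access:} Theorem~\ref{thm:oma} shows that OMA alone has an error floor of $\sqrt K\tau_3$, up to a factor $\sqrt{\ln(1/\delta)}$.

Section~\ref{sec:model} defines the problem. Sections~\ref{sec:oma} and~\ref{sec:noma} treat OMA and NOMA, and Section~\ref{sec:concl} discusses limitations. The longer proofs are in the Appendix.

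\section{Models and Definitions}\label{sec:model}
\subsection{Learning Problem}
Device $k\in\{1,\dots,K\}$ holds a list $\cD_k$ of $D$ records from a set $\cX$, and $N=KD$. Let $P_k$ be the empirical distribution of $\cD_k$, and let $P=K^{-1}\sum_kP_k$. As in \cite{LS}, the global loss at $w\in\mathbb R^d$ is
\begin{equation}
F(w)=\sum_xP(x)f(w;x)+\lambda R(w).
\end{equation}
We take $\lambda>0$, with $R$ differentiable and strongly convex. The functions $f$ and $R$ are public. The error of an output $\hat w$ is
\begin{equation}
\err=\E\|\nabla F(\hat w)\|^2/\gamma^2,
\end{equation}
where $\gamma$ is defined in Assumption~\ref{as:grad} below. If $F$ satisfies the PL inequality $\|\nabla F\|^2\ge2\mu(F-F^*)$, then
\begin{equation}\label{eq:PL}
\E[F(\hat w)-F^*]\le\frac{\gamma^2}{2\mu}\,\err .
\end{equation}
Equality holds for the losses used in our converses. All results thus apply to the optimality gap as well.

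\subsection{Communication Model}
In channel use $i=1,\dots,n$, the server receives
\begin{equation}
y_i=\sum_{k=1}^Kh_{k,i}X_{k,i}+z_i,\qquad z_i\sim\mathcal N(0,1).
\end{equation}
Phases are compensated as in \cite{LS}. The gains $h_{k,i}$ lie in $[0,1]$ and have a common mean $\bar h>0$. All gains and noise samples are independent. The static channel $h_{k,i}=1$ is included, and the downlink is ideal.

In a general \emph{protocol}, $X_{k,i}$ is any function of $\cD_k$, the earlier received symbols, the gains, and random seeds. The output $\hat w$ is a function of the received symbols, the gains and the server's seed. For every admissible data set and every $k$, we require
\begin{equation}\label{eq:energy}
(\text{Energy constraint})\qquad\sum_{i=1}^n\E X_{k,i}^2\le\cE .
\end{equation}

\subsubsection{OMA}
Each channel use is given to one device, which the server may choose adaptively. Besides a public seed, the devices may have independent private seeds.

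\subsubsection{NOMA}
Any devices may transmit together. Their seeds may be correlated and hidden from the server.

\subsection{Differential Privacy}
The \emph{view} $Y$ of the honest-but-curious server consists of the received symbols, the gains and the public seed, which includes the server's own. Two data sets are neighbors if they differ in one record of one device.

\begin{definition}
A protocol is $(\epsilon,\delta)$-DP if, for all neighbors $\cD,\cD'$ and all events $S$,
\[
\Pr(Y\in S\mid\cD)\le e^\epsilon\Pr(Y\in S\mid\cD')+\delta .
\]
\end{definition}

\subsection{Assumptions on the Loss and the Records}
\begin{assumption}[Bounded gradients]\label{as:grad}
Each $f(\cdot;x)$ is continuously differentiable, and $\|\nabla f(w;x)\|\le\gamma$ for all $w$ and $x$.
\end{assumption}
For a finitely supported distribution $q$ on records, write
\[
G(q,w)=\gamma^{-1}\sum_xq(x)\nabla f(w;x),\qquad\|G(q,w)\|\le1 .
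\]
\begin{assumption}[Short descriptions]\label{as:short}
There is a public set $\cX_0\subseteq\cX$ with $|\cX_0|\le2^B$ such that, for each $k$, some distribution $P_k^*$ on $\cX_0$ satisfies
\[
\|G(P_k^*,w)-G(P_k,w)\|\le\zeta\quad\text{for all }w .
\]
\end{assumption}
The main case is that of $B$-bit records, where $\cX_0=\cX$ and $\zeta=0$. Two other cases are useful. If records lie in the unit ball of $\mathbb R^p$ and $\nabla f$ is $M\gamma$-Lipschitz in $x$, a net gives $B=p\log_2(1+2M/\zeta)$. The set $\cX_0$ may also be a public proxy data set whose reweightings approximate the local gradients. No party needs to know $P_k^*$.

We write $\Lambda=\ln(1/\delta)$ and assume throughout that $0<\epsilon\le1$ and $2\le\Lambda\le B$. The converses further assume, for a large absolute constant $C_0$, that
\begin{equation}\label{eq:cond}
N\ge C_0,\qquad\delta\le\frac{\epsilon^2}{NB},\qquad B\ge C_0\Lambda .
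\end{equation}
The positive constants $c$ and $C$ depend at most on $\bar h$, and we set $\theta=\bar h^2/256$.

\section{Orthogonal Multiple Access}\label{sec:oma}
We begin with OMA, which shows the mechanism in its simplest form. The server maintains a synthetic distribution $q^{(t)}$ on $\cX_0$, starting from the uniform one. In round $t=1,\dots,T$, it trains on this distribution:
\begin{equation}\label{eq:train}
w^{(t)}\in\arg\min_w\sum_xq^{(t)}(x)f(w;x)+\lambda R(w).
\end{equation}
The objective is coercive, so a minimizer exists. Any stationary point would serve equally well. Subtracting the stationarity condition from $\nabla F$ gives
\begin{equation}\label{eq:resid}
\frac{\nabla F(w^{(t)})}{\gamma}=r^{(t)}:=G(P,w^{(t)})-G(q^{(t)},w^{(t)}).
\end{equation}
A large gradient is therefore evidence of how $q^{(t)}$ differs from $P$.

The server broadcasts $w^{(t)}$ and a fresh vector $g^{(t)}\sim\mathcal N(0,\mathbf I_d)$. From the uplink it forms a scalar estimate $o^{(t)}$ of $\ip{g^{(t)}}{r^{(t)}}$, and it sets
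\begin{equation}\label{eq:mw}
q^{(t+1)}(x)\propto q^{(t)}(x)\exp\Big(\frac{\eta\,o^{(t)}}{\gamma}\ip{g^{(t)}}{\nabla f(w^{(t)};x)}\Big).
\end{equation}
The output is a uniformly chosen iterate, so that $\err=T^{-1}\sum_t\E\|r^{(t)}\|^2$. We omit the round index when no confusion can arise.

Under OMA, device $k$ sends $a\ip{g}{G(P_k,w)}$ in its own channel use, with a fixed amplitude $a$. From the $K$ received symbols $y_k$, the server computes
\begin{equation}\label{eq:oOMA}
o=\frac{1}{a\bar hK}\sum_ky_k-\ip{g}{G(q,w)} .
\end{equation}

\subsection{Differential Privacy Analysis}
The next lemma covers both access schemes.

\begin{lemma}[Privacy of scalar transmission]\label{lem:dp}
Suppose that every symbol of device $k$ in round $t$ has the form $a'(\ip{g^{(t)}}{G(P_k,w^{(t)})}-\pi)$, where the server fixes $a'$ and $\pi$ before the uplink of that round. Let $A_k^{(t)}$ be the sum of $a'^2$ over these symbols, and suppose that it is independent of $g^{(t)}$ and of earlier rounds. The protocol is $(\epsilon,\delta)$-DP if, for all $k$ and $t$,
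\begin{equation}\label{eq:dp}
\E A_k^{(t)}\le\frac{D^2\epsilon^2}{36\Lambda T}
\quad\text{and}\quad
A_k^{(t)}\le\frac{D^2\epsilon^2}{72\Lambda^2}.
\end{equation}
\end{lemma}
\noindent\emph{Proof:} See Appendix~\ref{app:dp}.

The dimension is absent because a Gaussian projection of a unit vector has unit variance in every dimension. The lemma does not use Assumption~\ref{as:short}.

\subsection{Convergence Analysis}
We state the guarantee for \eqref{eq:mw} for an arbitrary sequence of models, since it will also be used to track individual devices.

\begin{lemma}[Tracking bound]\label{lem:track}
Let $\tilde P$ be $P$ or one of the $P_k$, let $q^{(1)}$ be uniform on $\cX_0$, and let $w^{(t)}$ be determined by the past. Put $r^{(t)}=G(\tilde P,w^{(t)})-G(q^{(t)},w^{(t)})$. In each round, independently with probability $p$, apply \eqref{eq:mw} with
\[
o^{(t)}=\ip{g^{(t)}}{V}+\sigma Z,\qquad Z\sim\mathcal N(0,1).
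\]
Given the past and the decision to update, suppose that $g^{(t)}$, $V$ and $Z$ are independent, that $\|V\|\le4/\bar h$, and that
\[
\E V=r^{(t)},\qquad\E\|V\|^2\le(\|r^{(t)}\|^2+\nu_t)/\bar h^2,
\]
where $\nu_t\ge0$ is determined by the past. If $\eta\le\theta$, then
\begin{align}
\frac1T\sum_t\E\|r^{(t)}\|^2\le{}&\frac{4B}{p\eta T}+16\eta\sigma^2+2\zeta^2\nonumber\\
&+\frac{\eta}{\theta T}\sum_t\E\nu_t .\label{eq:track}
\end{align}
\end{lemma}
\noindent\emph{Proof:} See Appendix~\ref{app:track}.

The vector $o\,g$ is an unbiased estimate of the normalized gradient, and its variance is proportional to $d$. A step in the parameter space would pay for all of this variance. The update \eqref{eq:mw} sees only inner products with sample gradients, whose variance does not depend on $d$.

\subsection{Optimization and Converse}
\begin{theorem}[Error floor of OMA]\label{thm:oma}
Let $n$ and $\cE$ be unrestricted.
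\begin{itemize}
\item Under Assumptions~\ref{as:grad} and~\ref{as:short}, there is an $(\epsilon,\delta)$-DP OMA protocol with
\[
\err\le C\min\{1,\sqrt K\tau_3+\zeta^2\}.
\]
\item Assume \eqref{eq:cond}, and put $\underline\Delta=\min\{1,\sqrt{KB}/(N\epsilon)\}$. If $d\ge CB/\underline\Delta$, there is a quadratic loss on $B$-bit records, satisfying Assumption~\ref{as:grad}, for which every $(\epsilon,\delta)$-DP OMA protocol has $\err\ge c\underline\Delta$ on some data set.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\Delta=\sqrt K\tau_3+\zeta^2$. The minimizer of $R$ has error at most one, so we may assume that $\Delta\le1$. Choose $T=\lceil B/\Delta^2\rceil$, $\eta=\theta\Delta$ and $a^2=\theta^2/K$. Then
\[
Ta^2\le\frac{2\theta^2B}{K\Delta^2}\le\frac{2\theta^2D^2\epsilon^2}{\Lambda}.
\]
Since $T\ge\Lambda$, both conditions in \eqref{eq:dp} hold.

The estimate \eqref{eq:oOMA} fits Lemma~\ref{lem:track} with $p=1$,
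\[
V=r+\frac1K\sum_k\Big(\frac{h_k}{\bar h}-1\Big)G(P_k,w),
\]
$\nu_t=1/K$ and $\sigma^2=(\theta\bar h)^{-2}$. Hence $\err\le23\Delta/(\theta\bar h^2)$. The converse is proved in Appendix~\ref{app:oma}.
\end{proof}

\section{Non-Orthogonal Multiple Access}\label{sec:noma}
Superposing the symbols of Section~\ref{sec:oma} removes the factor $\sqrt K$, but leaves two inefficiencies. Local gradients remain large even when their average is small, which wastes energy. Fading also turns these large gradients into interference. We remove both effects by keeping a separate distribution $q_k$ on $\cX_0$ for each device, initially uniform. Its only purpose is to predict that device's signal.

Fix a target $\Delta\in(0,1]$, and set
\begin{equation}\label{eq:par}
T=\lceil B/\Delta\rceil,\qquad\eta=\theta,\qquad a^2=\frac{\theta^2}{K^2\Delta}.
\end{equation}
Each round has four steps.
\begin{enumerate}
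\item The server computes $w$ from \eqref{eq:train}. It broadcasts $w$, a fresh $g$, a uniformly random device index $J$, and the predictions $\pi_k=\ip{g}{G(q_k,w)}$. Device $k$ can then compute $\ip{g}{r_k}$, where
\[
r_k=G(P_k,w)-G(q_k,w).
\]
\item All devices send $a\ip{g}{r_k}$ in the same channel use. From the received symbol $y$, the server forms
\begin{equation}\label{eq:oNOMA}
o=\frac{y}{a\bar hK}+\frac1K\sum_k\pi_k-\ip{g}{G(q,w)} .
\end{equation}
\item If $K\Delta<1$, device $J$ alone sends $a\sqrt K\ip{g}{r_J}$ in a second channel use. From the received symbol $y'$, the server forms $o'=y'/(a\bar h\sqrt K)$.
\item The server applies \eqref{eq:mw} to $q$ with $o$. If Step~3 was performed, it also applies \eqref{eq:mw} to $q_J$ with $o'$.
\end{enumerate}
The output is again a uniformly chosen iterate. The devices use neither private randomness nor the magnitudes of their channels.

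\subsection{Differential Privacy Analysis}
\begin{lemma}[Privacy under NOMA]\label{lem:dpN}
If $\Delta\ge\tau_3$, the protocol is $(\epsilon,\delta)$-DP.
\end{lemma}
\begin{proof}
The hypothesis reads $(K\Delta)^{-2}\le D^2\epsilon^2/(B\Lambda)$. Since $T\le2B/\Delta$ and $B\ge\Lambda$, it gives
\[
Ta^2\le\frac{2\theta^2D^2\epsilon^2}{\Lambda},\qquad
a^2\le\frac{\theta^2\Delta D^2\epsilon^2}{\Lambda^2}.
\]
If $K\Delta\ge1$, then $A_k^{(t)}=a^2$. Otherwise $A_k^{(t)}=a^2(1+K\mathbf 1\{J=k\})$. In both cases $\E A_k^{(t)}\le2a^2$ and $A_k^{(t)}\le2a^2/\Delta$, so \eqref{eq:dp} holds.
\end{proof}

\subsection{Convergence Analysis}
\begin{lemma}[Error and energy under NOMA]\label{lem:convN}
If $\Delta\ge\zeta^2$, then $\err\le44\Delta/(\theta\bar h^2)$, and each device spends expected energy at most
\begin{equation}\label{eq:spent}
B\min\{(K\Delta)^{-2},(K\Delta)^{-1}\}.
\end{equation}
\end{lemma}
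\begin{proof}
We first show that, for every $k$,
\begin{equation}\label{eq:local}
\frac1T\sum_t\E\|r_k^{(t)}\|^2\le\frac{22K\Delta}{\theta\bar h^2}.
\end{equation}
If $K\Delta\ge1$, this follows from $\|r_k\|\le2$. Otherwise, apply Lemma~\ref{lem:track} to $q_k$. Here $p=1/K$, $V=(h'/\bar h)r_k$ with $h'$ the gain in Step~3, $\nu_t=0$, and $\sigma^2=K\Delta/(\theta\bar h)^2$. The right side of \eqref{eq:track} is at most $4K\Delta/\theta+16K\Delta/(\theta\bar h^2)+2\Delta$, which proves \eqref{eq:local}.

Next, \eqref{eq:oNOMA} equals $\ip{g}{V}+\sigma Z$ with
\[
V=r+\frac1K\sum_k\Big(\frac{h_k}{\bar h}-1\Big)r_k,\qquad\sigma^2=\frac{\Delta}{(\theta\bar h)^2}.
\]
We have $\E V=r$ and $\|V\|\le4/\bar h$. Because the gains are independent, Lemma~\ref{lem:track} applies with $p=1$ and $\nu_t=K^{-2}\sum_k\|r_k\|^2$. The first three terms of \eqref{eq:track} sum to at most $22\Delta/(\theta\bar h^2)$. By \eqref{eq:local}, the fourth obeys the same bound.

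Finally, $Ta^2\le2\theta^2B/(K\Delta)^2$. If $K\Delta\ge1$, the energy is at most $4Ta^2\le B/(K\Delta)^2$. If $K\Delta<1$, it equals
\[
2a^2\sum_t\E\|r_k^{(t)}\|^2\le\frac{88\theta}{\bar h^2}\cdot\frac{B}{K\Delta}\le\frac{B}{K\Delta}.
\]
These are the two cases of \eqref{eq:spent}.
\end{proof}

Each predictor is updated $K$ times less often than $q$, so its error bound is $K$ times larger. This accuracy is just sufficient, since fading contributes only $1/K$ of the prediction error to the superposed estimate.

\subsection{Optimization and Converse}
\begin{theorem}[Achievability]\label{thm:ach}
Under Assumptions~\ref{as:grad} and~\ref{as:short}, for all $d$, $K$, $D$, $n$ and $\cE$, there is an $(\epsilon,\delta)$-DP protocol that uses at most $n$ channel uses, satisfies \eqref{eq:energy}, and has
\[
\err\le C\min\{1,\tau_1+\tau_2+\tau_3+\zeta^2\}.
\]
Without the privacy requirement, $\tau_3$ can be omitted.
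\end{theorem}
\begin{proof}
Take $\Delta=4\tau_1+\tau_2+\tau_3+\zeta^2$. If $\Delta>1$, output the minimizer of $R$. Otherwise run the protocol above. It needs at most $2T\le4B/\Delta\le n$ channel uses. The inequality $\Delta\ge\tau_2$ says precisely that \eqref{eq:spent} is at most $\cE$. Lemmas~\ref{lem:dpN} and~\ref{lem:convN} give privacy and accuracy, and only the former uses $\tau_3$.
\end{proof}

For a PL loss on $B$-bit records, with enough energy and bandwidth, \eqref{eq:PL} now gives an optimality gap of order
\[
\frac{\gamma^2\sqrt{B\ln(1/\delta)}}{\mu N\epsilon}.
\]
This improves on \eqref{eq:LS} once $dL/\mu$ exceeds a constant times $N\epsilon\sqrt{B/\Lambda}$. The next result shows that, for large models, no substantial further improvement is possible.

\begin{theorem}[Converse]\label{thm:conv}
Assume \eqref{eq:cond}, and put
\[
\tau_1'=\frac{\tau_1}{\ln(2+K^2\cE/n)},\qquad
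\underline\Delta=\min\{1,\tau_1'+\tau_2+\tau_3\}.
\]
If $d\ge CB/\underline\Delta$, there is a quadratic loss on $B$-bit records, satisfying Assumption~\ref{as:grad}, with the following property. Every protocol with $n$ channel uses that satisfies \eqref{eq:energy}, and whose output $\hat w$ is $(\epsilon,\delta)$-DP, has $\err\ge c\underline\Delta$ on some data set. If $\max\{\tau_1',\tau_2\}\ge\tau_3$, the same holds for non-private protocols.
\end{theorem}
\noindent\emph{Proof:} See Appendix~\ref{app:conv}.

The condition on the dimension holds for all $n$ and $\cE$ as soon as $d\ge C\max\{B,N\epsilon\sqrt{B/\Lambda}\}$. The proof for $\tau_3$ also applies to a trusted curator. In this range, receiver noise is therefore as effective, up to a constant, as any privacy mechanism.

We can now say when privacy is free. Let $\mathcal R_{\sf dp}$ be the minimax error over losses on $B$-bit records, with energy $\cE$ and no restriction on $d$ or $n$. Let $\mathcal R_0$ be the same quantity without the DP constraint.

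\begin{corollary}[Privacy for free]\label{cor:free}
Assume \eqref{eq:cond} and $\tau_3\le1$, and define
\begin{equation}\label{eq:thr}
\cE^*=\min\Big\{\frac{D^2\epsilon^2}{\Lambda},\ D\epsilon\sqrt{\frac B\Lambda}\Big\}.
\end{equation}
\begin{itemize}
\item If $\cE\le\cE^*$, then $\mathcal R_{\sf dp}\le C\,\mathcal R_0$.
\item If $\cE\ge\cE^*$, then $\mathcal R_{\sf dp}\ge c\sqrt{\cE/\cE^*}\,\mathcal R_0$.
\end{itemize}
\end{corollary}
\begin{proof}
The term $\tau_2$ decreases in $\cE$ and equals $\tau_3$ at $\cE^*$. Below $\cE^*$, Theorems~\ref{thm:ach} and~\ref{thm:conv} show that both errors are of order $\min\{1,\tau_2\}$. Above it, they give $\mathcal R_{\sf dp}\ge c\tau_3$ and $\mathcal R_0\le C\tau_2\le C\tau_3\sqrt{\cE^*/\cE}$.
\end{proof}

For unit gains and local gradients bounded by $\gamma$, the free-privacy condition of \cite{LS} limits the total energy to order $D^2\epsilon^2/\Lambda$. This is the first entry of \eqref{eq:thr}. For large models, that condition thus has the right order among all protocols when $D\epsilon\le\sqrt{B\Lambda}$. For larger local data sets, the true threshold grows only linearly in $D$, because a non-private protocol can use the additional energy more efficiently.

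\section{Conclusions}\label{sec:concl}
For large models, the cost of private wireless FL is governed by the length of a record rather than by the number of parameters. Scalar analog transmission of prediction errors attains the minimax dependence on energy and privacy, for convex and non-convex losses alike. Coding, secret keys and artificial noise can improve the error by at most a constant factor, or by a logarithmic factor when bandwidth is the bottleneck.

Three limitations remain. First, the server reweights all of $\cX_0$ and retrains in each of about $B/\Delta$ rounds. This is conceivable with a proxy data set, but it is exponential in $B$ for unrestricted records. The constants have not been optimized either. Second, we have not closed the logarithmic gaps in the bandwidth term and in the OMA floor. Third, the converses need a large dimension. For small models gradient transmission can be better, and we have not determined the optimal error between the two regimes.

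\appendix
\subsection{Proof of Lemma~\ref{lem:dp}}\label{app:dp}
Fix neighbors that differ at device $k$. Let $\mathcal L=\sum_t\mathcal L_t$ be the log-likelihood ratio of the view, decomposed by rounds, and take expectations under the first data set. Given the past, the two values of $G(P_k,w^{(t)})$ differ by a fixed vector $v$ with $\|v\|\le2/D$.

The public randomness and the gains have the same law under both data sets. Given these as well, the received symbols of round $t$ are independent unit-variance Gaussians. Their mean vectors are at squared distance $m^2\le A_k^{(t)}\ip{g^{(t)}}{v}^2$.

Put $\alpha=1+2\Lambda/\epsilon\le3\Lambda/\epsilon$. For this Gaussian shift, the conditional mean of $e^{(\alpha-1)\mathcal L_t}$ is $e^{\alpha(\alpha-1)m^2/2}$. Therefore
\[
\E[e^{(\alpha-1)\mathcal L_t}\mid\text{past}]\le\E e^{uZ^2},\qquad
u=\frac{18\Lambda^2A_k^{(t)}}{D^2\epsilon^2},
\]
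where $Z\sim\mathcal N(0,1)$ is independent of $u$. By \eqref{eq:dp}, $u\le1/4$ and $\E u\le\Lambda/(2T)$. Thus
\[
\E e^{uZ^2}=\E(1-2u)^{-1/2}\le1+2\E u\le e^{\Lambda/T}.
\]
Multiplying over the rounds gives $\E e^{(\alpha-1)\mathcal L}\le e^\Lambda$. Markov's inequality yields $\Pr(\mathcal L>\epsilon)\le e^{\Lambda-2\Lambda}=\delta$, which implies $(\epsilon,\delta)$-DP.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:track}}\label{app:track}
Let $P^*$ be the approximant of $\tilde P$ from Assumption~\ref{as:short}. For $\tilde P=P$, take the average of the $P_k^*$. Consider a round in which $q$ is updated to $q'$, and condition on the past. Define
\begin{align*}
v_x&=\gamma^{-1}\nabla f(w;x)-G(q,w),\\
r^*&=G(P^*,w)-G(q,w).
\end{align*}
Then $\|v_x\|\le2$, $\sum_xq(x)v_x=0$ and $\|r-r^*\|\le\zeta$. From \eqref{eq:mw},
\begin{align}
&\KL(P^*\|q')-\KL(P^*\|q)\nonumber\\
&\qquad=-\eta o\ip{g}{r^*}+\ln\sum_xq(x)e^{\eta o\ip{g}{v_x}} .\label{eq:kl}
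\end{align}
For the first term,
\begin{equation}\label{eq:first}
\E[o\ip{g}{r^*}]=\ip{r}{r^*}\ge\tfrac12(\|r\|^2-\zeta^2).
\end{equation}
By the Cauchy--Schwarz inequality, the second term is at most $(S_1+S_2)/2$, where
\begin{align*}
S_1&=\ln\sum_xq(x)e^{2\eta\ip{g}{V}\ip{g}{v_x}},\\
S_2&=\ln\sum_xq(x)e^{2\eta\sigma Z\ip{g}{v_x}} .
\end{align*}
Jensen's inequality in $g$ gives $\E[S_2\mid Z]\le8\eta^2\sigma^2Z^2$.

To bound $S_1$, fix $V$ and put $m=4\eta\|V\|$, so that $m\le1/4$. For every $j\ge1$, the Gaussian moment formula and Cauchy--Schwarz give
\[
\E\big|2\eta\ip{g}{V}\ip{g}{v_x}\big|^j\le m^j(2j-1)!!\le j!\,(2m)^j .
\]
Expanding the exponential, we obtain
\[
\E e^{2\eta\ip{g}{V}\ip{g}{v_x}}\le1+2\eta\ip{V}{v_x}+8m^2 .
\]
The linear term averages to zero under $q$. Jensen's inequality therefore gives $\E[S_1\mid V]\le128\eta^2\|V\|^2$.

Substitute these bounds and \eqref{eq:first} into \eqref{eq:kl}, and use $64/\bar h^2=1/(4\theta)$ and $\eta\le\theta$. The expected change in divergence is at most
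\begin{align*}
&-\frac\eta2(\|r\|^2-\zeta^2)+64\eta^2\E\|V\|^2+4\eta^2\sigma^2\\
&\qquad\le\frac\eta4\Big(-\|r\|^2+2\zeta^2+\frac\eta\theta\nu_t+16\eta\sigma^2\Big).
\end{align*}
An update occurs with probability $p$. The divergence starts at no more than $\ln|\cX_0|\le B$ and is never negative. Summing over $t$ and dividing by $p\eta T/4$ proves \eqref{eq:track}.\hfill$\square$

\subsection{Proof of the Converse in Theorem~\ref{thm:oma}}\label{app:oma}
\emph{The hard losses.} Let $b=\lfloor B/2\rfloor$ and $1\le s\le N$. A record is either null or a pair $(j,u)\in\{1,\dots,s\}\times\{\pm1\}^b$. By \eqref{eq:cond}, there are at most $2^B$ records. Divide $\mathbb R^{sb}$ into $s$ blocks of length $b$. Let $\phi(j,u)$ equal $u/\sqrt b$ on block $j$ and zero elsewhere, and let $\phi$ vanish on the null record. If $d>sb$, pad with zeros. Set
\[
f(w;x)=-\gamma\ip{w}{\phi(x)},\qquad\lambda R(w)=\tfrac\mu2\|w\|^2 .
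\]
Assumption~\ref{as:grad} holds, and \eqref{eq:PL} is an equality. If $\bar\phi$ is the mean of $\phi$ over the data and $\hat\phi=\mu\hat w/\gamma$, then
\begin{equation}\label{eq:mean}
\err=\E\|\hat\phi-\bar\phi\|^2 .
\end{equation}
It suffices to bound \eqref{eq:mean} on average over a random data set.

\emph{Fisher information.} We follow the score method of \cite{CCV}. Take $s=\lceil D\epsilon\sqrt{22K/b}\rceil$. By \eqref{eq:cond}, $s\le N/200$. Given $\beta\in[-1/2,1/2]^{sb}$, draw the $N$ records independently. The block $j$ is uniform, and the bits of $u$ are independent with means given by block $j$ of $\beta$.

The score $S(x)$ of one record has entries $u_l/(1+u_l\beta_{j,l})$ on block $j$ and zeros elsewhere. Hence
\[
\E S=0,\qquad\E SS^{\sf T}\preceq\frac{4}{3s}\mathbf I,\qquad\|S\|\le2\sqrt b .
\]
For fixed $\beta$, put $S_k=\sum_{x\in\cD_k}S(x)$, $m_k(Y)=\E[S_k\mid Y]$ and $J_k=\E\|m_k(Y)\|^2$. The score of the view is $\sum_km_k(Y)$.

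Under OMA, the likelihood of $Y$ given the data is a product with one factor per device. The local data sets thus remain independent given $Y$, and for $k\ne l$,
\[
\E\ip{m_k(Y)}{m_l(Y)}=\E\ip{S_k}{S_l}=0 .
\]
The trace of the Fisher information of $Y$ is therefore $\sum_kJ_k$.

We have $J_k=\sum_{x\in\cD_k}\E\ip{m_k(Y)}{S(x)}$, and each inner product is at most $4bD$ in absolute value. Let $Y'$ be the view when $x$ is replaced by an independent copy. Then $W=\ip{m_k(Y')}{S(x)}$ has $\E W=0$ and $\E W^2\le4J_k/(3s)$. Applying DP to the positive and negative parts, with both data sets fixed, gives
\[
\E\ip{m_k(Y)}{S(x)}\le\E W+(e^\epsilon-1)\E|W|+8\delta bD .
\]
Consequently, $J_k\le2D\epsilon\sqrt{4J_k/(3s)}+8\delta bD^2$. Since $\delta b\le\epsilon^2/s$, it follows that
\[
J_k\le\frac{16D^2\epsilon^2}{3s}+16\delta bD^2\le\frac{22D^2\epsilon^2}{s}.
\]
By the choice of $s$, we obtain $\sum_kJ_k\le sb$.

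\emph{Estimation error.} Give the coordinates of $\beta$ independent priors with density $2\cos^2(\pi\,\cdot)$ on $[-1/2,1/2]$. Each prior has Fisher information $4\pi^2$. The likelihood is polynomial in $\beta$, so the van Trees inequality \cite{GL} applies. It states that every estimator $\hat\beta(Y)$ satisfies
\[
\E\|\hat\beta-\beta\|^2\ge\frac{(sb)^2}{\E\sum_kJ_k+4\pi^2sb}\ge\frac{sb}{41}.
\]
The population mean of $\phi$ is $\beta/(s\sqrt b)$. Its mean squared distance from $\hat\phi$ is thus at least $1/(41s)$, while that from $\bar\phi$ is at most $1/N$. Hence
\[
\err\ge\frac1{82s}-\frac1N\ge\frac1{200s}\ge c\underline\Delta .
\]
The dimension used is $sb\le CB/\underline\Delta$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
We use the losses of Appendix~\ref{app:oma}. In each case below, every block receives a fraction $\omega$ of the records, where $1/2\le s\omega\le1$, and the remaining records are null. Let $\bar u_j$ be the mean of the sign vectors in block $j$. Let $\hat u_j$ be block $j$ of $\sqrt b\,\hat\phi/\omega$, clipped to $[-1,1]^b$. We will show that
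\begin{equation}\label{eq:goal}
\sum_{j=1}^s\E\|\hat u_j-\bar u_j\|^2\ge\frac{sb}{6}
\quad\text{and}\quad\omega\ge c\min\{1,\tau\},
\end{equation}
where $\tau$ is the largest of $\tau_1',\tau_2,\tau_3$, with ties resolved against $\tau_3$. Then \eqref{eq:mean} gives $\err\ge s\omega^2/6\ge\omega/12\ge c\underline\Delta$. The dimension used is $sb\le B/\omega\le CB/\underline\Delta$.

The first two cases do not use privacy. They rely on the following fact. If $U$ is uniform on $\{\pm1\}^M$ and $W$ is any observation, then Pinsker's inequality gives
\[
I(U;W)\ge\sum_lI(U_l;W)\ge\frac12\sum_l\E\big(\E[U_l\mid W]\big)^2 .
\]
Therefore every estimator $\hat U(W)$ satisfies
\begin{equation}\label{eq:info}
\E\|\hat U-U\|^2\ge M-2I(U;W).
\end{equation}

\emph{Case 1: $\tau=\tau_1'$.} Take
\[
s=\lceil2n\ln(2+K^2\cE/n)/b\rceil\le1+6/\tau .
\]
Since $\tau\ge\tau_3\ge\sqrt B/N$, we have $s\le N$. Give each block an independent uniform sign vector, repeated $\lfloor N/s\rfloor$ times. Then $\omega\ge1/(2s)\ge\min\{1,\tau\}/14$.

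The total received signal energy is at most $K^2\cE$. Condition on all gains and seeds, which are independent of the data. The chain rule, the Gaussian maximum-entropy bound and concavity of the logarithm bound the information in the received symbols by
\[
\frac n2\ln(1+K^2\cE/n)\le\frac{sb}{4}.
\]
This remains valid with feedback. Now \eqref{eq:info} implies \eqref{eq:goal}.

\emph{Case 2: $\tau=\tau_2$.} We divide the devices into groups of $\ell$, and assign $m$ blocks to each group. Each block again holds copies of one independent uniform sign vector.

If $\cE\le b/2$, take $m=1$, $\ell=\min\{K,\lfloor\sqrt{b/(2\cE)}\rfloor\}$ and $s=\lfloor K/\ell\rfloor$. All records of a group are equal, and $\omega=\ell/K\ge c\min\{1,\tau\}$.

If $\cE>b/2$, take $\ell=1$, $m=\lceil2\cE/b\rceil\le12\cE/B$ and $s=Km$. The inequality $\tau_2\ge\tau_3$ implies $\cE/B\le D/\sqrt B$, so $m\le D$. Each block receives $\lfloor D/m\rfloor$ records, and $\omega\ge1/(2s)\ge\tau/24$.

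In both situations, $\ell^2\cE\le mb/2$. Let $U$ be the $mb$ bits of one group. Let $W_0$ consist of the gains, all seeds and the data of all other devices, so that $W_0$ is independent of $U$. Given $W_0$ and the earlier received symbols, the signals from outside the group are known. Hence
\begin{align*}
I(U;y_1,\dots,y_n,W_0)&\le\frac12\sum_i\E\Big(\sum_{k\in\text{group}}h_{k,i}X_{k,i}\Big)^2\\
&\le\frac{\ell^2\cE}{2}\le\frac{mb}{4}.
\end{align*}
Applying \eqref{eq:info} to every group proves \eqref{eq:goal}.

\emph{Case 3: $\tau=\tau_3$.} We use the block construction of \cite{GhaziSparse}, with fingerprinting \cite{BSU} and replication \cite{SU}. The proof is included for completeness. Put
\[
\ell=\min\Big\{N,\Big\lfloor\frac{\Lambda}{2\epsilon}\Big\rfloor\Big\},\qquad
m=\min\Big\{\Big\lfloor\frac N\ell\Big\rfloor,\Big\lfloor\frac{\sqrt{b/\Lambda}}{109}\Big\rfloor\Big\},
\]
and let $s=\lfloor N/(m\ell)\rfloor$. These are positive integers, and $\omega=m\ell/N\ge c\min\{1,\tau\}$.

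Independently for each block, draw $\beta$ uniformly from $[-1,1]^b$. Draw $m$ sign vectors $u_1,\dots,u_m$ with independent entries and mean $\beta$, and include $\ell$ copies of each. Fix a block and omit its index. The uniform prior gives $\E[\beta\mid\text{data}]=m\bar u/(m+2)$, and therefore
\[
\sum_{i=1}^m\E\ip{\hat u}{u_i-\beta}=\frac{2m}{m+2}\,\E\ip{\hat u}{\bar u}.
\]
Suppose that $\E\|\hat u-\bar u\|^2\le b/6$. We have $\E\|\bar u\|^2\ge b/3$ and $2\ip{\hat u}{\bar u}\ge\|\bar u\|^2-\|\hat u-\bar u\|^2$. It follows that
\begin{equation}\label{eq:corr}
\sum_{i=1}^m\E\ip{\hat u}{u_i-\beta}\ge\frac{b}{18}.
\end{equation}

Let $\hat u'$ be the estimate when the $\ell$ copies of $u_i$ are replaced by copies of an independent draw. Given $\beta$, it is independent of $u_i$. Hoeffding's inequality gives
\[
\Pr\big(\ip{\hat u'}{u_i-\beta}\ge\sqrt{2b\Lambda}\big)\le\delta .
\]
Applying DP $\ell$ times, the same event with $\hat u$ in place of $\hat u'$ has probability at most
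\[
e^{\ell\epsilon}\delta+\frac{e^{\ell\epsilon}\delta}{\epsilon}\le\frac{2\sqrt\delta}{\epsilon}\le\frac2{\sqrt B}.
\]
The inner product never exceeds $2b$, so its mean is at most $\sqrt{2b\Lambda}+4\sqrt b\le6\sqrt{b\Lambda}$. The left side of \eqref{eq:corr} is then at most $6m\sqrt{b\Lambda}<b/18$, a contradiction. Every block thus has error greater than $b/6$, which proves \eqref{eq:goal}.\hfill$\square$

\end{document}
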